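# Computing Pufferfish Privacy Budgets of Subtraction-Free Hidden Markov Models over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish privacy limits what an attacker with prior knowledge can learn from a randomized mechanism. The existing method for verifying it in hidden Markov models needs a finite model, and hence a separate check for each data set size. We let states, observations and parameters, including the data set size, range over integer vectors. Probabilities may be any *subtraction-free expressions*. These are built from positive computable constants, Presburger conditions, $|x|$ and $b^x$, for one computable base $b$, by freely nesting addition, multiplication, division, rational powers, infinite sums and suprema. For any given number of observations, we show that finiteness of the privacy budget is decidable and that a finite budget is computable to any precision. The same holds for Rényi budgets of rational order above one. For queries and scores definable in linear arithmetic, the class includes truncated geometric noise, exponential mechanisms over infinite ranges, and heavy-tailed noise scaled by smooth sensitivity. The result follows from a general theorem: the value of every closed subtraction-free expression is computable, and one can decide whether it is zero or infinite. We also prove two limits. Comparing the budget exactly with a threshold is undecidable. If binomial priors over populations of unbounded size are allowed, even finiteness is undecidable.

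## 1 Introduction

Differential privacy asks that a mechanism behave almost identically on data sets that differ in one record [11]. Pufferfish privacy adds an explicit account of what the attacker already knows, such as correlations within a family [15]. In both frameworks the guarantee is a number, the privacy budget $\epsilon$. Small changes to a mechanism can change this number drastically, so one would like to compute it automatically.

Liu, Wang and Zhang [16] model discrete mechanisms as hidden Markov models (HMMs) and check Pufferfish privacy with an SMT solver, for observation sequences of a given length. Their models are finite, and their case studies use counts in $\{0,1,2\}$. They point out that large data sets remain poorly covered by automated tools. Barthe et al. [1] decide differential privacy for a class of programs with finite input and output sets, and pose infinite sets as an open problem. A curator, however, needs one guarantee for all data set sizes.

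Three things make this hard. First, the budget concerns ratios of probabilities that may be arbitrarily small, so the tails of the noise cannot be discarded. Second, conditioning and normalization put infinite sums in denominators, and smooth sensitivity puts suprema inside probabilities. Later steps sum over these quantities again, which in general destroys closed forms. Third, probabilities can be polynomials in the data, and comparing polynomials over the integers is undecidable.

Our approach rests on the fact that probabilities can usually be written without subtraction. Relative errors then stay under control, so it is enough to know the logarithm of each quantity up to a small additive error. We show that such approximate logarithms can be defined in a decidable extension of Presburger arithmetic. The main step is to prove that this property survives infinite summation.

Our contributions are as follows.

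1. We introduce symbolic HMMs, whose probabilities are subtraction-free expressions over the integers with a single computable exponential base. We show how to write standard mechanisms and priors in this form (Sections 2–4).
2. We prove that the value of every closed subtraction-free expression is computable, with decidable tests for $0$ and $\infty$ (Theorem 3).
3. We deduce that, for a given number of observations, the Pufferfish budget of a symbolic HMM over all parameter values is computable to any precision, and that its finiteness is decidable. We also compute Rényi budgets of rational order $q>1$ and the optimal $\delta$ of $(\epsilon,\delta)$-privacy (Theorem 4).
4. We prove that exact comparison of the budget with a threshold is undecidable, and that adding binomial priors of unbounded size makes finiteness undecidable (Theorems 1 and 2).

The data set must enter the model through a fixed number of integer statistics, such as counts or a histogram. The number of observations must be bounded, since otherwise even finite models have uncomputable budgets [7]. We have not implemented the algorithm and claim no elementary bound on its running time.

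## 2 Preliminaries

*Presburger arithmetic* is the first-order theory of $(\mathbb Z,+,<)$. It is decidable. Every formula is effectively equivalent to a Boolean combination of linear inequalities and divisibility conditions $M\mid L$, where $M$ is a constant and $L$ is affine. A *computable real* is given by a program that approximates it to any precision. Fix a computable real $b>1$, for example $2$, $3/2$ or $e$.

**Definition 1.** A *subtraction-free expression*, or simply an *expression*, is generated by
$$E::=c\ \mid\ [\varphi]\ \mid\ |x|\ \mid\ b^x\ \mid\ E+E\ \mid\ E\cdot E\ \mid\ E^q\ \mid\ \sum_x E\ \mid\ \sup_x E .$$
Here $c$ is a positive computable real and $q$ is a nonzero rational. The symbol $[\varphi]$ is the indicator of a Presburger formula. Variables, sums and suprema range over $\mathbb Z$. Values lie in $[0,\infty]$, with $0\cdot\infty=0$, $0^{-1}=\infty$ and $\infty^{-1}=0$. An expression is *closed* if it has no free variables.

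We write $E/F$ for $E\cdot F^{-1}$. Maxima are suprema over two cases, and minima and infima are obtained from reciprocals. A Presburger-definable function $h$ can be substituted into an expression, because $E(h(x))=\sum_y[y=h(x)]E(y)$. Thus integers may be subtracted freely. Only the subtraction of expressions is excluded.

**Definition 2.** A *symbolic HMM* has a parameter $\theta$, states $s$ and observations $\omega$, each an integer vector of fixed dimension. It is given by two expressions $p(\theta,s,s')$ and $o(\theta,s,\omega)$. For the parameters and states under consideration, these are probability distributions in $s'$ and in $\omega$, respectively.

Let $\pi(\theta,s)$ be an initial distribution and let $\overline\omega=\omega_0\cdots\omega_{k-1}$. The usual forward recursion is
$$\alpha_0(s)=\pi(\theta,s)\,o(\theta,s,\omega_0),\qquad 
\alpha_{t+1}(s')=\Big(\sum_s\alpha_t(s)\,p(\theta,s,s')\Big)\,o(\theta,s',\omega_{t+1}).\tag{1}$$
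The probability of $\overline\omega$ is $\sum_s\alpha_{k-1}(s)$. If $\pi$ is an expression and $k$ is given, this probability is an expression in $\theta$ and $\overline\omega$.

## 3 Pufferfish Privacy Framework

A Pufferfish specification consists of a family of priors and a family of pairs of secrets [15]. We let the parameter $\theta$ select one prior and one pair. It may also record public information such as the data set size.

**Definition 3.** A *scenario* consists of a Presburger set $\Theta$ of parameters, an expression $\rho(\theta,s)$ that is a distribution on states for each $\theta\in\Theta$, and Presburger formulas $\sigma_0(\theta,s)$ and $\sigma_1(\theta,s)$, called the secrets. A parameter $\theta\in\Theta$ is *valid* if both secrets have positive probability.

Given a horizon $k$, let $P_i(\theta,\overline\omega)$ be the probability of the $k$ observations $\overline\omega$ when the model starts from $\rho$ conditioned on $\sigma_i$. The model is *$\epsilon$-Pufferfish private* if
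$$P_i(\theta,\overline\omega)\le e^\epsilon P_{1-i}(\theta,\overline\omega)$$
for all valid $\theta$, all $\overline\omega$ and $i\in\{0,1\}$. The *budget* $\epsilon^*\in[0,\infty]$ is the least such $\epsilon\ge0$, or $\infty$ if there is none.

We also consider the Rényi budget of order $q>1$ [20] and the optimal additive error at level $\epsilon$:
$$\epsilon_q^*=\sup_{\theta,i}\frac{1}{q-1}\ln\sum_{\overline\omega}P_i^{\,q}P_{1-i}^{\,1-q},\qquad
\delta^*(\epsilon)=\sup_{\theta,i}\sum_{\overline\omega}\max(0,P_i-e^\epsilon P_{1-i}).$$
The suprema range over valid parameters and are $0$ if there are none.

Differential privacy is a special case. Let $\theta=(x,x')$ range over the statistics of neighboring data sets, which we assume form a Presburger set. The prior chooses $x$ or $x'$ by a fair coin, and the secret is the coin.

## 4 Privacy Mechanisms as Symbolic Hidden Markov Models

### 4.1 Geometric and Laplace Noise

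**Example 1.** Let $\alpha=b^{-r}$ for a positive rational $r$. The geometric mechanism truncated to $\{0,\dots,n\}$ [13] maps $x$ to $y$ with probability
$$\sum_z\,[\,y=\max(0,\min(n,x+z))\,]\cdot\frac{1-\alpha}{1+\alpha}\cdot\alpha^{|z|}.$$
The fraction is a positive constant, so this is an expression in $n,x,y$.

For Noisy Max, one transition applies this kernel to each query answer. The observation is a uniformly chosen maximizer, whose distribution is an indicator divided by its sum. For Above Threshold with a given number of queries, the state holds the answers, the noisy threshold and a step counter. These are the mechanisms studied in [16], with the size $n$ now a parameter. ∎

**Example 2.** Suppose a loop-free program with integer inputs and outputs uses continuous Laplace variables, whose rates are rational multiples of $\ln b$. Suppose they occur only in linear tests with integer coefficients. Each variable is $\pm(G+U)$, where the sign, the geometric variable $G$ and the fractional part $U$ are independent.

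The tests depend on the $U$'s only through the floors of finitely many integer combinations of them. These floors take finitely many values. The probability of each combination of values is computable, and it is zero exactly when a rational polytope has empty interior. So the output distribution is an expression. ∎

### 4.2 Normalization, Smooth Sensitivity and Loops

**Example 3.** The exponential mechanism [18] with a Presburger score $u$ and a Presburger set of candidates $\varphi$ has the kernel
$$[\varphi(x,y)]\,b^{\,r u(x,y)}\Big/\sum_{y'}[\varphi(x,y')]\,b^{\,r u(x,y')}.$$
The set of candidates may be infinite, provided the sum converges. When this kernel is used as a transition, its input can be an earlier noisy value and its output can stay hidden. Rejection sampling and conditioning have the same form. ∎

**Example 4.** Let $g$ be a Presburger query on histograms with a fixed number of bins. Its local sensitivity and its smooth sensitivity [19] are
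$$\mathit{LS}(x)=\sup_{x'}\,[\|x-x'\|_1\le1]\,|g(x)-g(x')|,\qquad 
S(x)=\sup_{x'}\mathit{LS}(x')\,b^{-r\|x-x'\|_1}.$$
Integer noise $z$ with probability proportional to $\big(1+(|z|/cS(x))^4\big)^{-1}$ is therefore given by an expression. It contains suprema inside a quotient inside a normalizing sum. ∎

**Example 5.** Consider a loop that reads unbounded hidden values but carries only a finite control state between iterations. Assume that it releases nothing until it exits, and that it exits almost surely from every control state. A control state $c$ can be eliminated by replacing each $p(a,a')$ with
$$p(a,a')+p(a,c)\,p(c,a')\Big/\sum_{a''\ne c}p(c,a''),$$
as in [14]. Hence the exit probabilities are expressions whenever the one-step probabilities are. ∎

### 4.3 Prior Knowledge

**Example 6.** John lives in a household of $h$ people who are either all infected or all healthy. The secret is whether John is infected. The other $n-h$ records are independent of the household but otherwise have an arbitrary joint distribution.

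Given either secret, the output distribution of a counting mechanism is a mixture over the number $m$ of other patients. The mixture weights do not depend on the secret. So the budget $\epsilon^*$ is unchanged if we keep only the priors under which $m$ is fixed. The single scenario with $\theta=(n,h,m)$ then covers all these priors and all sizes.

Unknown probabilities can also be parameters. We write an unknown $p$ as $a/(a+c)$ and $1-p$ as $c/(a+c)$, with positive integers $a,c$. For a prior that uses a fixed number of such coins, restricting to rational $p\in(0,1)$ does not change the budget, by continuity. ∎

## 5 Pufferfish Privacy Verification

We first show which questions cannot be answered, and then give the algorithm.

### 5.1 Limits of Verification

**Theorem 1.** *It is undecidable whether a given symbolic HMM and scenario satisfy $\epsilon^*\le\ln2$. This holds even for horizon $1$ and under the promise $\epsilon^*\le\ln3$.*

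So some tolerance is necessary. The next theorem shows that Definition 1 cannot be extended by binomial coefficients, even with tolerance.

A *population model* has a Presburger set of parameters and finitely many populations, whose sizes are affine functions of the parameter. Every member of every population has a disease independently with probability $1/2$. So does one further person, John, whose status is the secret. The mechanism is deterministic. It outputs one bit, given by a Presburger formula in the parameter, John's status and the number of patients in each population.

**Theorem 2.** *No algorithm distinguishes population models with $\epsilon^*\le\ln2$ from population models with $\epsilon^*=\infty$.*

Both theorems are proved in Appendix 1. Theorem 2 contrasts with Example 6. There the attacker may hold any prior on the other records, and the budget is computable. Restricting the attacker to fair coins can make it uncomputable.

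### 5.2 Computing Privacy Budgets

Our main theorem concerns arbitrary expressions.

**Theorem 3.** *There is an algorithm that takes a computable real $b>1$, a closed subtraction-free expression $E$ with base $b$, and a rational $\eta>0$. It decides whether the value of $E$ is $0$, $\infty$ or neither. In the last case it returns a rational $v$ with $e^{-\eta}v\le E\le e^\eta v$.*

The theorem fails if subtraction is allowed. For an integer polynomial $Q$, the value $\inf_xQ(x)^2$ is $0$ if $Q$ has an integer root and is at least $1$ otherwise.

The proof is in Appendix 2. It first builds a decidable arithmetic with a function $f(u)$ of order $b^u$. It then shows that the logarithm of every expression is uniformly close to a function definable in this arithmetic. Products, quotients and suprema preserve this property easily. For an infinite sum, we eliminate the largest summation variable $y$, and there are three cases:

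- The variable $y$ is determined by the other variables, and we substitute for it.
- The summand is doubly exponential in $y$, and one value of $y$ dominates the sum.
- Up to a small relative error, $y$ occurs only linearly, and we sum it out without cancellation.

Algorithm 1 applies Theorem 3 to privacy.

> **Algorithm 1** (Pufferfish Budget)
>
> **Input:** a symbolic HMM, a scenario, a horizon $k$, and a precision $\eta$.
>
> 1. For $i=0,1$, form $Z_i=\sum_s\rho\,[\sigma_i]$ and $\pi_i=\rho\,[\sigma_i]/Z_i$.
> 2. Form $P_i$ from $\pi_i$ by the recursion (1).
> 3. Form $D=[\theta\in\Theta]\cdot(Z_0/Z_0)\cdot(Z_1/Z_1)$.
> 4. Form $\Lambda=\max\big(1,\ \sup_{\theta,\overline\omega}D\cdot\max(P_0/P_1,\ P_1/P_0)\big)$.
> 5. Evaluate $\Lambda$ by Theorem 3. Return $\infty$ if it is infinite, and $\ln v$ otherwise.

**Theorem 4.** *Given a symbolic HMM, a scenario, a horizon $k$ and a rational $\eta>0$, one can:*

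1. *decide whether $\epsilon^*$ is finite and, if so, compute it within $\eta$;*
2. *for any rational $\epsilon\ge0$, either certify $(\epsilon+\eta)$-Pufferfish privacy or return a parameter and an observation sequence that violate $\epsilon$-Pufferfish privacy;*
3. *for any rational $q>1$, decide whether $\epsilon_q^*$ is finite and, if so, compute it within $\eta$;*
4. *for any computable $\epsilon\ge0$, compute $\delta^*(\epsilon)$ within $\eta$.*

*Proof.* By our conventions, $D$ is the indicator of the valid parameters. Also, $P_i/P_{1-i}$ is $0$ when $P_i=0$, and it is $\infty$ when $P_i>0=P_{1-i}$. Hence $\Lambda=e^{\epsilon^*}$, which proves (1).

For (2), a sufficiently precise estimate establishes either $\epsilon^*<\epsilon+\eta$ or $\epsilon^*>\epsilon$. In the second case, enumerate the pairs $(\theta,\overline\omega)$ and evaluate their ratios with increasing precision until one is seen to exceed $e^\epsilon$.

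For (3), the expression
$$\max\Big(1,\ \sup_\theta D\cdot\max_i\sum_{\overline\omega}P_i^{\,q}P_{1-i}^{\,1-q}\Big)$$
equals $e^{(q-1)\epsilon_q^*}$.

For (4), use $\max(0,P_i-e^\epsilon P_{1-i})=P_i-\min(P_i,e^\epsilon P_{1-i})$. It gives $\delta^*(\epsilon)=1-1/S$, where
$$S=\max\Big(1,\ \sup_\theta D\cdot\max_i\Big(\sum_{\overline\omega}\min(P_i,e^\epsilon P_{1-i})\Big)^{-1}\Big).\qquad\square$$

## 6 Verification Versus Testing

Testing tools look for violations on small inputs [10], and the method of [16] checks a finite model exhaustively. Neither can replace Theorem 4, because the first violation may be extremely large.

**Example 7.** Let $\theta=(x_0,\dots,x_r)$ range over positive integers, and put
$$G=\frac1{x_r}+\sum_{i=1}^r\frac{2^{x_i}}{x_{i-1}}.$$
The model outputs a fair bit under one secret. Under the other, it outputs $1$ with probability $G/(2+2G)$ and $0$ with probability $(2+G)/(2+2G)$.

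The likelihood ratio is at most $2$ for output $0$, and it is $1+1/G$ for output $1$. Since $\inf G=0$, the budget is infinite. Yet a violation of $\ln2$-privacy needs $G<1$, and hence $x_{i-1}>2^{x_i}$ for all $i$. The model has $O(r)$ operations, but every violation has $x_0$ larger than a tower of $r$ twos. ∎

## 7 Related Work

*Methods for verifying privacy.* The closest works are [16] and [1]. The procedure of [1] is exact and treats all values of the noise parameter at once, but needs finite input and output sets. Ours fixes the noise rates and allows a tolerance, but covers infinite sets and priors. Chadha, Sistla and Viswanathan [4] handle unbounded streams of real inputs, for automata that compare Laplace samples with a stored value. Barthe et al. [2] decide accuracy claims for programs with real inputs, in part assuming Schanuel's conjecture. Recent tools refute privacy using supermartingales [5] and verify floating-point programs by symbolic execution [22]. We know of no earlier complete method for mechanisms that nest normalization, conditioning and suprema within sums over infinite domains.

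*Complexity of verifying privacy.* Gaboardi, Nissim and Purser [12] classify the problem for loop-free Boolean programs. Chistikov et al. [7] show that budgets of labelled Markov chains over unbounded words cannot be approximated. Such a chain becomes a finite HMM when each state records the last label, so our bound on the horizon cannot be dropped. The use of Hilbert's tenth problem in Theorem 1 is standard; see Bell [3] for probabilistic automata. Theorem 2 needs a different encoding, because it must survive arbitrarily large multiplicative errors.

*Arithmetic with exponentials and sums.* Semenov [21] proved that Presburger arithmetic stays decidable when $2^x$, or another suitable fast-growing function, is added. Lemmas 2 and 3 below follow his elimination method, as presented by Benedikt, Chistikov and Mansutti [24]. Counting functions of Presburger sets are piecewise quasi-polynomial [23]. Cluckers and Loeser [9] give a class of polynomial-exponential functions that is closed under summation, though not under division. Approximate model counting [6] treats bounded variables. The new ingredient here is closure under approximate summation in a class that is also closed under division and suprema, for any computable base.

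## Appendix 1

We use the theorem that solvability of polynomial equations in positive integers is undecidable [17].

**Proof of Theorem 1.** Given an integer polynomial $Q$, write $Q^2=V-U+1$, where $U$ and $V$ have nonnegative coefficients and positive constant terms. Let $\theta$ range over vectors of positive integers, and let the state be a secret fair bit.

In state $1$, the observation is a fair bit. In state $0$, it is $1$ with probability $V/(2U+2V)$ and $0$ with probability $(2U+V)/(2U+2V)$. These probabilities are expressions.

The likelihood ratio for observation $0$ lies in $[1,2]$. For observation $1$ it is $1+U/V$, which is at most $3$ because $U\le V+1$. This ratio is at most $2$ exactly when $Q(\theta)^2\ge1$. So $\epsilon^*\le\ln2$ if and only if $Q$ has no root in positive integers. □

**Proof of Theorem 2.** Since $(u+v)^2=u^2+2uv+v^2$, solvability in positive integers is undecidable for systems that consist of a Presburger formula $\psi(x_1,\dots,x_r)$ and equations $y=x^2$ between its variables. Fix such a system.

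*Construction.* The parameter consists of $x_1,\dots,x_r$, three integers $X,Z,A$, and two integers $B,B'$ for each equation. The set $\Theta$ imposes
$$\psi,\qquad X\ge3,\qquad Z\ge1,\qquad 1\le x_i\le X,\qquad A,B,B'\ge X.$$
We list pairs $(U_n,V_n)$ of products of binomial coefficients, reading a plain factor $m$ as $\binom m1$. The first two pairs are
$$\big(X^4,\ Z\big),\qquad\Big(\tbinom{2Z}{Z},\ A\Big).$$
For each equation $y=x^2$ we add four pairs:
$$\Big(\tbinom Ax,\ B\Big),\quad\Big(\tbinom Bx^2,\ A\tbinom Ay^2\Big),\quad\Big(B',\ \tbinom Ax\Big),\quad\Big(\tbinom Ay^2,\ A\tbinom{B'}x^2\Big).$$
Put $F=\prod_nV_n$ and $G=\sum_nU_n\prod_{n'\ne n}V_{n'}$. Then $G/F=\sum_nU_n/V_n$.

Consider the product $F$ and the products that make up $G$. For each occurrence of a coefficient $\binom{m_j}{c_j}$ in one of them, create a population of size $m_j$. Here $1\le c_j\le m_j$. Add one more population of size $1$.

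To each product associate the following event: each of its populations has exactly $c_j$ patients, and all other populations have none. These events are disjoint. Each has probability $w$ times the value of its product, where $w$ is $2$ to the power of minus the total population size.

The mechanism outputs $1$ on the events of $G$. If John has the disease, it also outputs $1$ on the event of $F$. Otherwise it outputs $0$. So output $1$ has probability $wG$ or $w(F+G)$, depending on the secret. Both are at most $1/2$, because the extra person is healthy in every event. The likelihood ratio is therefore at most $2$ for output $0$, and it is $1+F/G$ for output $1$.

*Reduction.* Suppose the system has a solution, and let $K\ge1$ be an integer. Fix $X$, and take $Z=KX^4$, $B=K\binom Ax$ and $B'=\lfloor\binom Ax/K\rfloor$. Let $A\to\infty$. In the second and fourth pair of each equation, the left side has order $A^{2x^2}$ and the right side has order $A^{2x^2+1}$. So for large $A$ the parameter lies in $\Theta$, and $V_n\ge KU_n$ for all $n$. As $K$ is arbitrary, $\epsilon^*=\infty$.

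Conversely, suppose $\epsilon^*>\ln2$. Then $G<F$ at some parameter, so $U_n<V_n$ for all $n$. Put $T=X^X\le2^{X^2}$. The first two pairs give
$$A>2^Z>2^{X^4}\ge2^{3X^3}\ge T^{2X+2}.$$
For $1\le c\le X\le m$ we have $m^c/T\le\binom mc\le m^c$.

The first two pairs of an equation give $B>A^x/T$, and then $A^{2x^2}/T^{2X+2}<A^{2y+1}$. Hence $A^{2(x^2-y)-1}<A$, so $x^2\le y$.

The other two pairs give $B'<A^x$, and then $A^{2y}/T^2<A^{2x^2+1}$. Hence $y\le x^2$. All equations hold, so the system is solvable. □

## Appendix 2

We prove Theorem 3. Since $b^x=((b^n)^x)^{1/n}$, we may assume $b\ge5$. Logarithms have base $b$. We write $u=(1\pm\eta)v$ for $|u-v|\le\eta|v|$.

### A decidable arithmetic for the base

We need an integer-valued substitute for $b^u$. Rounding alone is not enough. If $b$ is algebraic, a linear combination of consecutive powers can vanish, which exposes the rounding errors. We perturb the powers to exclude such cancellations.

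**Lemma 1.** *There is a computable, strictly increasing $f:\mathbb N\to\mathbb N$ with the following properties.*

*(a) $b^u\le f(u)\le4b^u$.*

*(b) $M\mid f(u)$ whenever $u\ge M!$.*

*(c) Given a nonzero integer vector $(a_0,\dots,a_I)$ and a rational $\eta>0$, one can compute $P$, $u_0$ and nonzero rationals $\kappa_0,\dots,\kappa_{P-1}$ such that*
$$\sum_ia_if(u+i)=(1\pm\eta)\,\kappa_{u\bmod P}\,b^u\qquad(u\ge u_0).$$

*Proof.* Enumerate the nonzero integer vectors as $a^{(1)},a^{(2)},\dots$. For $c:\mathbb N\to\mathbb R$, put
$$S_j(c,u)=\sum_ia^{(j)}_ib^i\,c(u+i).$$
We construct periodic rational-valued functions $c_j$ and rationals $r_j>0$, starting with $c_0=3/2$ and $r_0=1/2$.

At stage $j$, choose a multiple $P_j$ of the previous period that exceeds the length of $a^{(j)}$. For each of the $P_j$ residues $u$, the map $S_j(\cdot,u)$ is a nonzero linear functional on the $P_j$-periodic functions. So there are a rational $P_j$-periodic $c_j$ and a rational $\delta_j>0$ with
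$$\|c_j-c_{j-1}\|_\infty\le r_{j-1}/2,\qquad |S_j(c_j,u)|>2\delta_j\ \text{ for all }u.$$
They can be found by search, since strict inequalities between computable reals are semidecidable. Choose $r_j\le r_{j-1}/2$ so small that $r_j\sum_i|a_i^{(j)}|b^i\le\delta_j$.

The $c_j$ converge uniformly to a function $c$, with $\|c-c_j\|_\infty\le r_j$. Thus $1\le c\le2$, and $|S_j(c,u)|\ge\delta_j$ for all $j,u$.

Let $m(u)$ be the largest $m$ with $m!\le u+1$. Compute a multiple $f(u)$ of $m(u)!$ such that
$$c(u)b^u\le f(u)\le c(u)b^u+u+2.$$
This gives (a) and (b). Strict monotonicity follows from (a) and $b\ge5$.

For (c), let the vector be $a^{(j)}$. Its sum equals $b^uS_j(c,u)+O(u+1)$, with a computable constant. The values $S_j(c,u)$ are bounded away from zero by $\delta_j$. They are approximated uniformly and effectively by the periodic values $S_j(c_n,u)$ as $n\to\infty$. Take $n$ and $u_0$ large, and let the $\kappa$'s be rational approximations of these periodic values. □

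Set $f(t)=f(0)$ for $t<0$. From now on, *definable* means first-order definable in $(\mathbb Z,+,<,f)$. Let $\lambda(t)$ be the largest $u\ge0$ with $f(u)\le t$, or $0$ if there is none.

A *term* is built from variables and constants by $f$, $\lambda$ and Presburger-definable functions. Terms define computable functions. A *simple formula* is a Presburger formula with terms substituted for its free variables.

We distinguish *parameters* $x\in\mathbb Z^d$ from *summation variables* $z\in\mathbb N^m$. A *form* is a rational linear combination of $1$, the parameters, the $z_j$, and the values $f(z_j+i)$ for constants $i\in\mathbb N$. A *flat formula* is a Boolean combination of atoms $L\ge0$ and $M\mid L$, where $L$ is a form with integer coefficients. By Presburger quantifier elimination, every Presburger condition on the quantities just listed can be made flat.

Every simple formula $\varphi(x,z)$ can be *flattened*. This means that $\varphi(x,z)$ is equivalent to $\exists w\,\Phi(x;z,w)$, where $\Phi$ is flat and the tuple $w$ of new summation variables is unique when it exists. To flatten, work from the innermost terms outward:

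- Replace $f(t)$ by $f(w)$, and require $w=\max(t,0)$.
- Replace $\lambda(t)$ by $w$, and require $(w=0\vee f(w)\le t)\wedge t<f(w+1)$.

**Lemma 2.** *Let $\Phi(x;z)$ be flat with $m\ge1$, let $\mathcal L$ be a finite set of forms, and let $0<\eta\le1/10$ be rational. After adding finitely many terms in $x$ as parameters, one can compute a finite partition of the solutions of $\Phi$ into pieces defined by flat formulas. In each piece one summation variable, renamed $y$, is at least as large as the others. Each piece is of one of two kinds.*

- ***Pinned.*** *The variable $y$ equals a fixed parameter, or equals $z_j+n$ for a fixed other variable $z_j$ and a constant $n\in\mathbb N$.*
- ***Free.*** *No $f(y+i)$ occurs in the formula of the piece. Suppose $L\in\mathcal L$ contains some $f(y+i)$, and write $L=t+R$, where $t$ collects the constant and the parameters. Then $R=(1\pm\eta)\kappa b^y$ on the piece, for a known rational $\kappa\ne0$. Moreover, a known one of the inequalities $|t|\le\eta|R|$ and $|R|\le\eta|t|$ holds on the whole piece.*

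*Proof.* Split according to which summation variable is the first maximal one, and call it $y$. Add to $\mathcal L$ the forms in the inequalities of $\Phi$, and scale all forms to integer coefficients. Apply Lemma 1(c), with precision $\eta/2$, to the $f(y+i)$-part of each form that has one. This gives a common period $P$ and finitely many constants $\kappa$. Only then choose a large integer $K$.

For each parameter part $t$, add the parameter $\lambda_t=\lambda(|t|)$. The cases
$$y=n,\qquad y=z_j+n,\qquad y=\lambda_t\pm n\qquad(0\le n\le K)$$
give pinned pieces, once the terms $n$ and $\lambda_t\pm n$ are added as parameters. We make them disjoint by excluding the earlier cases from each one.

In the remaining region we have $y>K$, $y-z_j>K$ and $|y-\lambda_t|>K$ for all $j$ and $t$. Split this region by the residue of $y$ modulo $P$ and by the signs of all $t$ and $y-\lambda_t$.

By Lemma 1(a), the part of $R$ other than the $f(y+i)$ has absolute value at most
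$$C(y+b^{y-K})\le C(K+1)\,b^{-K}b^y,$$
where $C$ is computable and independent of $K$. So $R=(1\pm\eta)\kappa b^y$ when $K$ is large.

If $y>\lambda_t+K$, then $|t|<f(\lambda_t+1)\le4b^{y-K}$. If $y<\lambda_t-K$, then $|t|\ge f(\lambda_t)>b^{y+K}$. For large $K$, these give $|t|\le\eta|R|$ and $|R|\le\eta|t|$, respectively.

The sign of $L$ is therefore that of $\kappa$ or that of $t$, and it is constant on the piece. Every inequality that contains some $f(y+i)$ can be replaced by its truth value. In divisibility atoms, $f(y+i)$ can be replaced by $0$ when $K$ is large, by Lemma 1(b). All conditions on $K$ are effective. □

On a pinned piece, substitution removes $y$ and keeps the formula flat. When $y$ equals a parameter $x'$, we add the condition $x'\ge0$ and make the terms $f(x'+i)$ new parameters.

**Lemma 3.** *Every first-order formula over $(\mathbb Z,+,<,f)$ is effectively equivalent to a simple formula. In particular, the theory is decidable.*

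*Proof.* Simple formulas include the atomic ones and are closed under Boolean operations. An integer is a difference of two natural numbers. So, after flattening, it suffices to treat $\exists z\in\mathbb N^m\,\Phi(x;z)$ with $\Phi$ flat.

We use induction on $m$. The case $m=0$ is immediate. For $m\ge1$, apply Lemma 2. On a pinned piece, remove $y$ by substitution. On a free piece, $y$ occurs only linearly, so Presburger quantifier elimination removes it. Each result has $m-1$ summation variables, and its parameters are terms in $x$.

Finally, a simple sentence is decided by evaluating its terms. □

### Tame functions

For functions with values in $[0,\infty]$, write $F\approx_\eta G$ if $b^{-\eta}G\le F\le b^\eta G$ everywhere. Such functions are zero at the same points and infinite at the same points.

A function on $\mathbb Z^d$ is *basic* if it equals $b^{g/N}$, where $N\ge1$ is an integer and $g:\mathbb Z^d\to\mathbb Z\cup\{\pm\infty\}$ is definable. A function $F$ is *tame* if, for every rational $\eta>0$, one can compute a basic $G$ with $F\approx_\eta G$. To prove tameness, it is enough to compute a tame $G$ with $F\approx_\eta G$ for each $\eta$. All closure statements below are effective.

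**Lemma 4.** *Positive computable constants, $\infty$, indicators of definable sets, $b^x$ and $|x|$ are tame. Tame functions are closed under addition, multiplication, nonzero rational powers, suprema and substitution of definable functions.*

*Proof.* Indicators, $\infty$ and $b^x$ are basic. For a constant, round its logarithm.

For $|x|$, apply Lemma 1(c) to the vector $(1)$. The finitely many $x$ with $|x|<f(u_0)$ are handled by a table. For the others, put $u=\lambda(|x|)$ and fix a large integer $M$. The integer $j$ with
$$jf(u)\le M|x|<(j+1)f(u)$$
lies in the finite range $[M,4bM]$, so it is a definable function of $x$. Up to a relative error $O(\eta+1/M)$, we have $|x|=(j/M)\,\kappa_{u\bmod P}\,b^u$. So $\log|x|$ is approximated by $u$ plus an entry of a finite table.

For closure, note how the errors behave. They add under multiplication and are multiplied by $|q|$ under $q$-th powers. They do not increase under addition, suprema or substitution. We may therefore assume that the arguments are basic, with a common $N$.

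Products, powers, suprema and substitutions of basic functions are basic. For addition, the values $0$ and $\infty$ are definable cases, and otherwise
$$\log\big(b^{g/N}+b^{g'/N}\big)=\max(g,g')/N+\log\big(1+b^{-|g-g'|/N}\big).$$
The last term is below $\eta$ except for finitely many values of $|g-g'|$, which we tabulate. □

### Infinite sums

We first sum over one variable in the absence of $f$. The point is to keep every coefficient positive.

**Lemma 5.** *Let $\Phi(v,y)$ be a Presburger formula that implies $y\ge0$. Let $\ell,L_1,\dots,L_n$ be rational affine functions, with $L_i\ge1$ whenever $\Phi$ holds. For every rational $\eta>0$, one can compute a finite sum such that*
$$\sum_y[\Phi]\,b^{\ell}\prod_iL_i\ \approx_\eta\ \sum_{r}c_r\,[\Psi_r(v)]\,b^{\ell_r(v)}\prod_jL_{rj}(v).$$
*Here each $c_r$ is a positive computable real or the symbol $\infty$, and each $\Psi_r$ is Presburger. The functions $\ell_r$ and $L_{rj}$ are rational affine, with $L_{rj}\ge1$ whenever $\Psi_r$ holds.*

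*Proof.* Eliminate quantifiers from $\Phi$. Split by the truth values of its atoms, by residues of $v$ and $y$, and by which lower and upper bounds on $y$ are the tightest. This is the usual Presburger cell decomposition [8]. It partitions the solutions into finitely many nonempty cells
$$\Psi(v),\qquad y=A(v)+Ms,\qquad s\in\mathbb N\ \text{ or }\ 0\le s\le B(v).$$
Here $M$ is a positive integer, and $A,B$ are rational affine functions with values in $\mathbb N$ on $\Psi$. It suffices to treat one cell.

If $L_i$ has slope $a\ge0$ in $s$, write it as $L_i|_{s=0}+as$. If it has slope $-a<0$, the cell is bounded, and we write it as $L_i|_{s=B}+a(B-s)$. The endpoint values are affine in $v$ and at least $1$.

Expand the product, and let $\beta$ be the slope of $\ell$ in $s$. All coefficients are nonnegative. Each term is a product of endpoint values and $b^{\ell|_{s=0}}$, multiplied by one of
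$$C_i(\beta)=\sum_{s\ge0}b^{\beta s}s^i,\qquad H(B)=\sum_{s=0}^Bb^{\beta s}s^i(B-s)^j.$$
The constant $C_i(\beta)$ is positive and computable if $\beta<0$, and it is $\infty$ otherwise. For $H$ we have
$$H(B)=\big(1+O(1/B)\big)\cdot
\begin{cases}
C_i(\beta)\,B^j&\beta<0,\\[2pt]
\dfrac{i!\,j!}{(i+j+1)!}\,B^{i+j+1}&\beta=0,\\[8pt]
C_j(-\beta)\,b^{\beta B}B^i&\beta>0,
\end{cases}$$
with a computable constant in the error. The first case follows from $1-js/B\le(1-s/B)^j\le1$ and a tail bound. The second is a Riemann sum. The third reduces to the first by the substitution $s\mapsto B-s$.

Choose $B_0\ge1$ such that these approximations are within a factor $b^{\pm\eta}$ for $B\ge B_0$, and use them there. Each condition $B(v)=B'$ with $B'<B_0$ gives a separate term with the constant $H(B')$. We omit that term if all summands of $H(B')$ vanish. □

A *monomial* is a function
$$\mu(x;z)=[\Phi]\,b^{\ell}\prod_{i=1}^nL_i,$$
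where $\Phi$ is flat, $\ell$ and the $L_i$ are forms, and $L_i\ge1$ whenever $\Phi$ holds. The last requirement can always be met by adding these inequalities to $\Phi$. We do so whenever terms are turned into new parameters.

**Lemma 6.** *For every monomial $\mu$, the function $x\mapsto\sum_{z\in\mathbb N^m}\mu(x;z)$ is tame.*

*Proof.* We use induction on $m$. For $m=0$, apply Lemma 4.

Let $m\ge1$ and fix a rational $0<\eta\le1/10$. Apply Lemma 2 to $\Phi$ and the forms $\ell,L_1,\dots,L_n$. We approximate the sum over each piece by a tame function, with logarithmic error $O((n+1)\eta)$ and an absolute implied constant. Since $n$ does not depend on $\eta$, this proves the lemma. The added parameters are definable functions of $x$, so Lemma 4 lets us substitute them back.

On a pinned piece, substitution gives a monomial with $m-1$ summation variables, and the induction hypothesis applies. So consider a free piece, with formula $\Psi$. From now on $z$ denotes the summation variables other than $y$.

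*Case 1: no $f(y+i)$ occurs in $\ell$.* Consider a factor $L_j=t+R$ that contains some $f(y+i)$. By Lemma 2, up to a relative error $O(\eta)$ it equals $\kappa b^y$ on the whole piece, or equals $t$ on the whole piece. As $L_j\ge1$, the approximating value is positive.

In the first situation, add $y$ to $\ell$ and move $\kappa$ out of the sum. In the second, move the tame factor $|t|$ out of the sum.

Now $y$ occurs only linearly in the formula, the exponent and the remaining factors. Apply Lemma 5, taking as $v$ the parameters, the $z_j$ and the values $f(z_j+i)$. We obtain a finite combination of monomials in $z$ with coefficients in $(0,\infty]$. Their sums over $z$ are tame by induction, and so is the combination.

*Case 2: some $f(y+i)$ occurs in $\ell$.* Then $\ell=t+(1\pm\eta)\kappa b^y$ on the piece, with $\kappa\ne0$. Let $W(x,y)$ be the sum of $\mu$ over those $z$ for which $\Psi(x;y,z)$ holds. Treating $y$ and the $f(y+i)$ as parameters, we see that $W$ is tame by induction. It has at most $(y+1)^{m-1}$ terms, because $z_j\le y$.

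Fix $x$. Call $y$ *admissible* if $W(x,y)>0$. This is the definable condition $\exists z\,\Psi$. Take solutions $(y,z)$ and $(y',z')$ of $\Psi$ with $y<y'$. Since $b\ge5$ and $\eta\le1/10$,
$$\operatorname{sign}(\kappa)\,\big(\ell(y',z')-\ell(y,z)\big)\ \ge\ |\kappa|\,b^{y'}\Big(0.9-\frac{1.1}{5}\Big)\ \ge\ \frac{|\kappa|}{2}\,b^{y'}.$$

The two values of a factor $L_j$ have the same parameter part. They therefore differ by at most $Cb^{y'}$, where $C$ is computable and independent of $x$. Both values are at least $1$, so their ratio in either order is at most $1+Cb^{y'}$. It follows that, for admissible $y<y'$,
$$\operatorname{sign}(\kappa)\,\log\frac{W(x,y')}{W(x,y)}\ \ge\ \frac{|\kappa|}{2}\,b^{y'}-n\log(1+Cb^{y'})-m\log(y'+1).$$
The right side is at least $y'$ once $y'\ge K'$, for a computable $K'$ independent of $x$.

The values $y<K'$ give finitely many pinned pieces, so we may assume $y\ge K'$. If no $y$ is admissible, the sum is $0$. Otherwise there are three possibilities.

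- If $\kappa<0$, let $h(x)$ be the least admissible $y$. The sum lies between $W(x,h(x))$ and $\big(1+\sum_{y'\ge K'}b^{-y'}\big)W(x,h(x))$.
- If $\kappa>0$ and there is a greatest admissible $y$, call it $h(x)$. The sum lies between $W(x,h(x))$ and $\big(1+h(x)\,b^{-h(x)}\big)W(x,h(x))$.
- If $\kappa>0$ and the admissible values are unbounded, the sum is $\infty$.

Choose $K'$ so large that both correction factors are at most $b^\eta$. The case distinction and the function $h$ are definable. By Lemma 4, we have approximated the sum by a tame function. □

**Lemma 7.** *If $F(x,y)$ is tame, then so is $\sum_{y\in\mathbb Z}F(x,y)$.*

*Proof.* Summation preserves $\approx_\eta$, so we may assume $F=b^{g/N}$ is basic. The set of $x$ for which $g(x,y)=+\infty$ for some $y$ is definable, and the sum is $\infty$ there. Elsewhere,
$$\sum_yF(x,y)=\sum_{y,t\in\mathbb Z}[\,g(x,y)=t\,]\,b^{t/N}.$$
Write each of $y$ and $t$ uniquely as a difference of two natural numbers, one of which is zero. By Lemma 3, the condition $g(x,y)=t$ is equivalent to a simple formula. Flatten this formula. The new variables are uniquely determined, so summing over them as well leaves the value unchanged. The result is the sum of a monomial, and Lemma 6 applies. □

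**Proof of Theorem 3.** By Lemmas 4 and 7 and structural induction, every expression is tame. For a closed expression $E$ and any rational $\eta'>0$, we thus compute an integer $N$ and a definition of an element $g\in\mathbb Z\cup\{\pm\infty\}$ with $E\approx_{\eta'}b^{g/N}$.

By Lemma 3 we can decide whether $g=-\infty$ or $g=+\infty$. These cases mean $E=0$ and $E=\infty$, respectively. Otherwise we find $g$ by search. For small enough $\eta'$, a rational approximation of $b^{g/N}$ is the required $v$. □
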